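# Rigidity and Approximation Rates for Splines Whose Inverses Are Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse of a piecewise linear (PL) homeomorphism is again PL. We ask whether splines of higher degree can have spline inverses and also approximate better. Call a continuous injective spline *reversible* if each of its polynomial pieces has a polynomial inverse. We study uniform approximation of smooth embeddings of the unit cube by reversible splines with $N$ pieces of bounded degree. On triangulations of the square these splines are rigid: one that is PL on the boundary is PL throughout, and for a generic embedding no fixed degree improves on the PL rate $N^{-1}$. On curved cells of bounded algebraic complexity, every rate $N^{-\beta}$ with $\beta<2$ is attained for every smooth embedding of the square, with a degree depending only on $\beta$. The rate $N^{-2}$ cannot be exceeded when the Jacobian determinant is nonconstant. In dimension $d\ge3$ the same barrier holds and every $\beta<2/(d-1)$ is attained, but the best exponent is not determined.

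## 1 Introduction

In this paper we ask which splines have splines for their inverses, and whether any of them approximate invertible maps more efficiently than piecewise linear (PL) maps do. We find the best convergence exponent for generic smooth embeddings of a square. It depends on whether the cells of the spline may be curved.

The question is prompted by the work of Groff, Khargonekar and Koditschek [10]. In color printing and in robotics one needs a model of a change of coordinates together with a model of its inverse. They fit PL maps because a single set of parameters then represents both, and they point out that splines in general lack this property. Their choice has a cost. With $N$ pieces in dimension $d$, PL interpolation of a smooth map has error $O(N^{-2/d})$, while splines of degree $k$ reach $O(N^{-(k+1)/d})$.

For $d=1$ there is no polynomial alternative, since a polynomial with a polynomial inverse is affine. For $d\ge2$, however, every composition of shears such as $(x_1+p(x_2),x_2)$ has a polynomial inverse. The problem is whether such maps can be joined continuously. We call the resulting splines *reversible*, and prove the following about them, for smooth embeddings and pieces of bounded degree.

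1. On a triangulation of the square, a reversible spline with PL boundary values is PL. Even with free boundary values, the best error for a generic embedding has order $N^{-1}$ in every fixed degree.
2. On curved cells of bounded complexity, in any dimension $d\ge2$, every exponent below $2/(d-1)$ is attained. No exponent above $2$ is attained if the Jacobian determinant is nonconstant. In the plane these bounds meet.

Approximation of homeomorphisms by PL homeomorphisms has been studied at length, for example in [4, 7]. Campbell and Hencl [6] use piecewise quadratic homeomorphisms, with no requirement on the form of the inverse. Explicit inverses are central to normalizing flows, which use shears [8] or monotone rational splines [9]. In geometric design, rational inverses have been constructed for quadrilateral maps [14] and for spline curves [12]. Turaev [16] approximates symplectic maps by compositions of polynomial Hénon-like maps, with degree growing as the error decreases. We know of no earlier study of convergence rates for bounded-degree splines with piecewise polynomial inverses.

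Two results from algebra are essential here. The first is the Jung–van der Kulk theorem [11, 18], which we use through the associated tree [15]. The second is the fact, due to Anick [2] and Andersén [1], that affine maps and shears realize every finite jet of a volume preserving map. Our Lemma 1 is also essentially known, and Blanc and Stampfli [5] prove much more about automorphisms that preserve a curve.

Section 2 defines reversible splines. Section 3 treats planar triangulations, and Section 4 treats curved cells. Section 5 gives examples, and Section 6 lists what remains open. Three supporting claims are proved in the appendix.

## 2 Polynomial Automorphisms and Reversible Splines

### 2.1 Automorphisms

An *automorphism* is a polynomial bijection of $\mathbb R^d$ with a polynomial inverse. A polynomial map that has a polynomial inverse on a nonempty open set is an automorphism, since polynomial identities extend. By the chain rule, the Jacobian determinant of an automorphism is a nonzero constant. A *shear* is an automorphism $y\mapsto y+u(y)v$, where $v$ is a vector and $u$ is a polynomial with $\partial_vu=0$.

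In the plane, let $\mathcal A$ be the group of affine automorphisms, and let $\mathcal E$ be the group of maps
$$(x_1,x_2)\mapsto(ax_1+p(x_2),\ bx_2+c),\qquad ab\ne0,\quad p\text{ a polynomial}.$$
The Jung–van der Kulk theorem states that the group of planar automorphisms is the free product of $\mathcal A$ and $\mathcal E$, amalgamated over their intersection [17, Chapter 5]. Equivalently [15], the following graph is a tree. Its vertices are the cosets $\Phi\mathcal A$ and $\Phi\mathcal E$, and $\Phi\mathcal A$ is joined to $\Phi\mathcal E$ for every automorphism $\Phi$.

The *leaves* of a vertex $\Phi\mathcal E$ are the curves $\Phi(\{x_2=\text{const}\})$. They depend only on the coset. They are disjoint smooth curves, each homeomorphic to $\mathbb R$.

### 2.2 Reversible splines

Let $D=[0,1]^d$. A *cell of complexity $k$* is a Boolean combination of at most $k$ sets $\{p>0\}$, where each $p$ is a polynomial of degree at most $k$.

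A continuous injective map $h:D\to\mathbb R^d$ is a *reversible spline of type $(N,k)$* if $D$ is partitioned into at most $N$ cells of complexity $k$, on each of which $h$ agrees with an automorphism of degree at most $k$. These automorphisms are the *pieces* of $h$. Their inverses have degree at most $k^{d-1}$ [3]. Hence $h^{-1}$ has the same form on $h(D)$, with at most $N$ cells and with degree and complexity bounded in terms of $k$ and $d$.

A reversible spline is *on a triangulation* if it agrees with one automorphism on each simplex of a finite, straight, face-to-face triangulation of $D$.

### 2.3 Targets

A *target* is a $C^\infty$ injective map $f:D\to\mathbb R^d$ whose Jacobian determinant $J=\det Df$ does not vanish. Such a map is bi-Lipschitz and extends to a smooth embedding of a neighborhood of $D$. Targets form an open subset of $C^\infty(D,\mathbb R^d)$.

Let $\sigma_{N,k}(f)$ be the infimum of $\|f-h\|_\infty$ over reversible splines of type $(N,k)$. Let $\tau_{N,k}(f)$ be the infimum over reversible splines of degree at most $k$ on triangulations with at most $N$ simplices of dimension $d$. The forward error controls the inverse error, because
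$$|h^{-1}(y)-f^{-1}(y)|\le \operatorname{Lip}(f^{-1})\,\|f-h\|_\infty,\qquad y\in f(D)\cap h(D).$$

To specify the generic targets, take $d=2$. Let $\mathcal V$ be the six-dimensional space of homogeneous quadratic maps $\mathbb R^2\to\mathbb R^2$. For a local diffeomorphism $F$, define $\Gamma_F(x)\in\mathcal V$ by
$$\Gamma_F(x)(\eta)=D^2F(x)\big(DF(x)^{-1}\eta,\ DF(x)^{-1}\eta\big).$$
Then $\Gamma_{F\circ\alpha}=\Gamma_F\circ\alpha$ for $\alpha\in\mathcal A$. Put $G_f=\Gamma_f\circ f^{-1}$.

We call $f$ *transcendental* if there is no pair consisting of a nonconstant polynomial arc $\gamma:[0,1]\to f(D)$ and a nonzero polynomial $\rho$ on $\mathbb R\times\mathcal V$ such that
$$\rho\big(t,G_f(\gamma(t))\big)=0\qquad\text{for all }t\in[0,1].\tag{1}$$
Claim 3 in the appendix shows that the transcendental targets form a dense $G_\delta$ subset of the planar targets.

## 3 Reversible Splines on Planar Triangulations

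Throughout this section $d=2$. The first theorem shows that nonlinearity cannot be confined to the interior of a triangulation.

**Theorem 1.** *Let $h$ be a reversible spline of any degree on a triangulation of the square. If $h$ is affine on every boundary edge, then it is affine on every triangle.*

*Proof.* By the PL Schoenflies theorem [13], the PL embedding $h|_{\partial D}$ extends to a PL homeomorphism of the plane. Using this extension outside $D$, and subdividing, we extend $h$ to a reversible spline on a triangulation of a larger square containing $D$ in its interior.

Proposition 1 below shows that the edges across which the coset $\Phi\mathcal A$ of the piece changes form arcs ending on the boundary of the larger square. All such edges lie in $D$, so there are none. Every piece therefore lies in the coset of the outer pieces, which is $\mathcal A$. ∎

The second theorem shows that freeing the boundary does not improve the generic rate.

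**Theorem 2.** *Let $f$ be a transcendental planar target and let $k\ge1$. There are $c,C>0$ such that, for all large $N$,*
$$c\,N^{-1}\le\tau_{N,k}(f)\le C\,N^{-1}.$$

*Proof.* The lower bound is Proposition 2. For the upper bound, the PL interpolant $h$ on a uniform mesh of size $\mu$ has error $O(\mu^2)$. Since $h-f$ has Lipschitz constant $O(\mu)$, the map $h$ is injective for small $\mu$. ∎

We outline the argument behind the two propositions. The pieces around a vertex trace a closed walk in the tree of Section 2.1. Injectivity allows this walk to make at most one excursion, so the coset can change only along disjoint arcs that cross the whole square. A single automorphism, composed with a PL map, must therefore serve over a long distance. If the error were $o(1/N)$, this would force a relation of the form (1).

### 3.1 Lemmas and Propositions

Let $h$ be a reversible spline on a triangulation, with piece $\Phi_T$ on the triangle $T$. The first lemma attaches a vertex of the tree to each interior edge.

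**Lemma 1.** *Let $T$ and $T'$ share an edge $e$, and let $\alpha\in\mathcal A$ carry the $x_1$-axis to the line through $e$. Then $\Phi_T\alpha\mathcal E=\Phi_{T'}\alpha\mathcal E$. This coset $w(e)$ is independent of $\alpha$ and is adjacent to both $\Phi_T\mathcal A$ and $\Phi_{T'}\mathcal A$. One of its leaves contains $h(e)$.*

Call $w(e)$ the *label* of $e$, and call $e$ a *seam edge* if $\Phi_T\mathcal A\ne\Phi_{T'}\mathcal A$. The second lemma says that seam edges cannot end, branch or cross in the interior.

**Lemma 2.** *An interior vertex lies either on no seam edge or on exactly two. In the second case the two edges have the same label.*

The first proposition assembles this local information.

**Proposition 1.** *The seam edges form simple arcs, called seams, which are pairwise disjoint in $\operatorname{int}D$ and meet $\partial D$ exactly in their two endpoints. Let $\Omega$ be a component of the complement of the seams in $\operatorname{int}D$, and let $\Phi_\Omega$ be the piece on one of its triangles. Then $\Phi_\Omega^{-1}\circ h$ is affine on every triangle of $\Omega$, and it maps every seam bordering $\Omega$ onto a straight segment.*

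The third lemma covers a disc in the range by long curved triangles. Let $\Delta$ be a fixed reference triangle, and let $B_1,B_2,B_3$ be concentric closed discs of radii $\delta,2\delta,3\delta$.

**Lemma 3.** *Suppose $B_3\subset h(\operatorname{int}D)$. Then $B_1$ is covered by finitely many sets $P(\Delta)\subset B_3$, with disjoint interiors and diameters at least $\delta$. For each of them there is a component $\Omega$ such that $P\in\Phi_\Omega\mathcal A$ and $P(\Delta)\subset h(\overline\Omega)$.*

The second proposition is proved by passing to a limit on one of these triangles.

**Proposition 2.** *If $f$ is transcendental, then $\inf_N N\tau_{N,k}(f)>0$ for every $k$.*

### 3.2 Proofs of Lemmas and Propositions

*Proof of Lemma 1.* The automorphism $t=\alpha^{-1}\Phi_T^{-1}\Phi_{T'}\alpha$ fixes a segment of the $x_1$-axis pointwise, and hence the whole axis. Thus $x_2$ divides its second component $t_2$. That component is irreducible, being the image of $x_2$ under a ring automorphism, so $t_2=bx_2$. Since $\det Dt$ is constant, so is $\partial_1t_1$. Therefore $t\in\mathcal E$.

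An affine map preserving the axis belongs to $\mathcal E$, which gives independence of $\alpha$. The remaining assertions follow from the definitions. ∎

*Proof of Lemma 2.* Let $p$ be an interior vertex, and suppose that the seam edges at $p$, in cyclic order, are $e_1,\dots,e_r$ with $r>0$. By Lemma 1 they give a closed walk
$$a_0,\ w_1,\ a_1,\ \dots,\ w_r,\ a_r=a_0$$
in the tree. Here $w_i=w(e_i)$, the $a_i$ are cosets of $\mathcal A$, and $a_{i-1}\ne a_i$. Deleting $w_i$ separates $a_{i-1}$ from $a_i$. The rest of the walk joins these two vertices, so it passes through $w_i$ again. Thus every label is repeated.

If $w_i=w_j$ with $i\ne j$, then $h(e_i)$ and $h(e_j)$ lie on the same leaf through $h(p)$. They have no other common point, so they leave $h(p)$ in opposite directions. Hence every label occurs exactly twice.

Each derivative $D\Phi_T(p)$ carries the sector of $T$ at $p$ to a sector of positive angle. These image sectors have disjoint interiors, because $h$ is injective, and consecutive ones share a ray. So the tangent directions of the arcs $h(e_i)$ are distinct, and they occur in the cyclic order of the $e_i$ or its reverse.

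Two pairs of opposite directions alternate around the circle. If two different labels occurred, we could therefore choose indices $i<i'<j<j'$ with $w_i=w_j\ne w_{i'}=w_{j'}$. Deleting $w_i$ splits the closed walk into two walks. One contains $a_i$ and the other contains $a_{i-1}$, so they lie in different components of what remains of the tree. But both contain $w_{i'}$. This contradiction shows that $r=2$. ∎

*Proof of Proposition 1.* Continue a seam edge through interior vertices in both directions, as Lemma 2 permits. The label is constant along the resulting path, so its image lies on one leaf. Since $h$ is injective and a leaf contains no circle, the path contains no cycle. It therefore ends at two distinct boundary vertices. By Lemma 2, different paths do not meet in the interior.

Any two triangles of $\Omega$ are joined by a chain of triangles that crosses no seam edge. Their pieces thus lie in the single coset $\Phi_\Omega\mathcal A$. The label of a seam bordering $\Omega$ is $\Phi_\Omega\alpha\mathcal E$ for some $\alpha\in\mathcal A$, and $\Phi_\Omega^{-1}$ carries the leaves of this label to straight lines. ∎

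*Proof of Lemma 3.* Fix $\Omega$ and put $\Psi=\Phi_\Omega^{-1}$. Choose a finite union $\Pi$ of small closed grid squares with
$$\Psi(B_2)\subset\operatorname{int}\Pi,\qquad \Pi\subset\Psi(B_3).$$
Let $X$ be the closure of $\operatorname{int}\Pi\cap\Psi(h(\Omega))$. This is a polygonal region, possibly empty or disconnected.

By Proposition 1, the seams bordering $\Omega$ appear in $\Pi$ as disjoint straight segments, and their endpoints lie outside $\Pi$. Hence, near any point of $\operatorname{int}\Pi$, the set $X$ is empty, a half-plane, or a full neighborhood. All corners of $X$ therefore lie on $\partial\Pi$.

Triangulate $X$ using only its corners as vertices, and map the triangles by $\Phi_\Omega$. Do this for every $\Omega$, and keep the images that meet $B_1$. They lie in $B_3$ and have disjoint interiors. They cover the part of $B_1$ off the images of the seams, and so, being closed, they cover $B_1$. Their vertices lie outside $B_2$, so their diameters are at least $\delta$. ∎

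*Proof of Proposition 2.* Suppose the infimum is zero. Then there are reversible splines $h_\nu$ of degree at most $k$, on triangulations with at most $N_\nu$ triangles, and numbers $\epsilon_\nu>0$, such that
$$\|h_\nu-f\|_\infty\le\epsilon_\nu,\qquad N_\nu\epsilon_\nu\to0.$$
Put $L_\nu=(\epsilon_\nu/N_\nu)^{1/4}$. Then $L_\nu$, $N_\nu L_\nu^2$ and $\epsilon_\nu/L_\nu^2$ all tend to zero. Let $Z_\nu$ be the image under $h_\nu$ of the union of all edges and all triangles of diameter less than $2L_\nu$. Its area is $O(N_\nu(L_\nu+\epsilon_\nu)^2)$, which tends to zero.

*Choice of a curved triangle.* Fix discs as in Lemma 3 with $B_3\subset f(\operatorname{int}D)$. By homotopy invariance of the degree, $B_3\subset h_\nu(\operatorname{int}D)$ for large $\nu$. By averaging, one of the sets supplied by Lemma 3, say $P_\nu(\Delta)$, satisfies
$$\frac{\operatorname{area}(Z_\nu\cap P_\nu(\Delta))}{\operatorname{area}P_\nu(\Delta)}\le\frac{\operatorname{area}Z_\nu}{\operatorname{area}B_1}.$$
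Because $P_\nu$ has constant Jacobian determinant, the area of $\Delta\cap P_\nu^{-1}(Z_\nu)$ tends to zero. Pass to a subsequence for which these areas are summable. Then almost every $s\in\Delta$ satisfies $P_\nu(s)\notin Z_\nu$ for all large $\nu$.

The $P_\nu$ have degree at most $k$ and are bounded on $\Delta$, so we may assume that they converge to a polynomial map $P$. We have $P(\Delta)\subset B_3$ and $\operatorname{diam}P(\Delta)\ge\delta$.

*Comparison of second derivatives.* Fix such an $s$, and put $x_\nu=h_\nu^{-1}(P_\nu(s))$. This point is interior to a triangle of diameter at least $2L_\nu$, whose piece $\Phi_\nu$ lies in $P_\nu\mathcal A$. Hence $\Gamma_{P_\nu}(s)=\Gamma_{\Phi_\nu}(x_\nu)$. The triangle contains a segment $x_\nu+[0,L_\nu]\xi_\nu$ with $|\xi_\nu|=1$.

On this segment, $\Phi_\nu$ differs from the quadratic Taylor polynomial of $f$ at $x_\nu$ by $O(\epsilon_\nu+L_\nu^3)$. The difference is a polynomial of bounded degree. By rescaling and equivalence of norms, its first two derivatives along the segment are $O(\epsilon_\nu/L_\nu^2+L_\nu)=o(1)$. Thus
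$$\eta_\nu:=D\Phi_\nu(x_\nu)\xi_\nu=Df(x_\nu)\xi_\nu+o(1)$$
is bounded and bounded away from zero. Since $f(x_\nu)\to P(s)$, we also have
$$\Gamma_{P_\nu}(s)(\eta_\nu)=D^2f(x_\nu)(\xi_\nu,\xi_\nu)+o(1)=G_f(P(s))(\eta_\nu)+o(1).$$
Adding to $G_f(P(s))$ a small vector multiple of $\eta\mapsto(\eta\cdot\eta_\nu)^2$ gives $q_\nu\in\mathcal V$ with
$$q_\nu\to G_f(P(s)),\qquad \big(\Gamma_{P_\nu}(s)-q_\nu\big)(\eta_\nu)=0.\tag{2}$$

*Passage to the limit.* For $q\in\mathcal V$, let $\operatorname{Res}(q)$ be the resultant of its two components. This is a nonzero polynomial in $q$, and it vanishes whenever $q(\eta)=0$ for some $\eta\ne0$. Since $\det DP_\nu$ is constant, $\Gamma_{P_\nu}(s)$ is polynomial in $s$, of degree at most $3k$. So
$$\rho_\nu(s,q)=\operatorname{Res}\big(\Gamma_{P_\nu}(s)-q\big)$$
is a nonzero polynomial on $\mathbb R^2\times\mathcal V$ of bounded degree. Scale each $\rho_\nu$ to have coefficient norm one, and pass to a limit $\rho_\infty\neq0$ along a subsequence.

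By (2), $\rho_\infty(s,G_f(P(s)))=0$ for almost every $s\in\Delta$, and by continuity for every $s\in\Delta$. Choose $s_0,s_1\in\Delta$ with $\rho_\infty(s_0,\cdot)\ne0$ and $P(s_1)\ne P(s_0)$. Restriction to the segment from $s_0$ to $s_1$ gives a relation (1), contrary to the hypothesis. ∎

## 4 Reversible Splines on Curved Cells

We now allow general cells. The obstruction of Section 3 disappears, and a weaker one remains: the Jacobian determinant of a reversible spline is piecewise constant.

**Theorem 3.** *Let $d\ge2$.*

*(i) For every $0<\beta<2/(d-1)$ there is $k=k(d,\beta)$ such that $\sigma_{N,k}(f)=O(N^{-\beta})$ as $N\to\infty$, for every target $f$.*

*(ii) If $f$ is a target with nonconstant Jacobian determinant, then for every $k$ there is $c>0$ such that $\sigma_{N,k}(f)\ge cN^{-2}$ for all $N$.*

*Proof.* For each $m\ge2$, Proposition 3 gives error $O(\mu^2)$ with $O(\mu^{1-d-(d+2)/m})$ cells, as $\mu$ runs through a geometric sequence. Taking $m$ large proves (i). Part (ii) is Proposition 4. ∎

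If $J$ is constant, the symmetric bilinear map associated with $G_f$ satisfies $\operatorname{tr}G_f(y)(\eta,\cdot)=0$, which gives a relation (1). Transcendental targets therefore have nonconstant $J$. For them, the supremum of the attainable exponents is exactly $1$ on triangulations and exactly $2$ on curved cells.

The construction for (i) has three stages. We first divide $D$ into cubes on which a polynomial approximation to $J$ has nearly constant gradient. On each cube we factor $f$ into a map that changes one coordinate and a map that preserves volume. The first factor is approximated on thin curved slabs, and the second by one composition of shears. Finally, each factor is made PL near the boundary of the cube, so that neighboring cubes can be joined. A fine mesh is needed only near these boundaries, which accounts for the appearance of $d-1$ in place of $d$.

### 4.1 Lemmas and Propositions

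Fix a target $f$ and an integer $m\ge2$. Let $\lambda$ be a sufficiently small power of $1/2$, and put
$$\mu=\lambda^m,\qquad n=5m,\qquad\text{so that }\lambda^n=\mu^5.$$
In Lemmas 4–6 and Proposition 3, implied constants depend only on $f$, $d$ and $m$. Let $I$ denote PL interpolation on the standard triangulation of the grid $\mu\mathbb Z^d$, which has $d!$ simplices in each grid cube.

A continuous piecewise polynomial map *tracks* a smooth map $U$ if the piece $p$ used at any point $x$ satisfies
$$p(x)-U(x)=O(\mu^2),\qquad Dp(x)-DU(x)=O(\mu).$$
For smooth maps with bounded first and second derivatives, $IU$ tracks $U$, and tracking is preserved by composition.

On each dyadic cube of side $\lambda$ in $D$, let $\bar J$ be the Taylor polynomial of $J$ of degree $n$ at the center. A dyadic subcube $Q$ of side $r\ge\mu$ is *regular* if it contains a point $a$ such that
$$|\nabla\bar J(y)-\nabla\bar J(a)|\le\frac{|\nabla\bar J(a)|}{2d}\qquad\text{whenever }|y-a|\le r/\lambda.\tag{3}$$
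The first lemma supplies the partition. It makes no assumption on the critical points of $J$.

**Lemma 4.** *The cube $D$ is a union of dyadic cubes with disjoint interiors and sides between $\mu$ and $\lambda$, each of which is regular or has side $\mu$. There are $O(\lambda^{-d-1}r^{1-d})$ cubes of each side $r$.*

On a regular cube, number the coordinates so that $\kappa=|\partial_1\bar J(a)|$ is the largest of the numbers $|\partial_i\bar J(a)|$. Write $x=(x_1,x')$, and define
$$F(x)=a_1+\int_{a_1}^{x_1}J(t,x')\,dt,\qquad S_0(x)=(F(x),x').$$
Then $S_0(a)=a$ and $\det DS_0=J$. The second lemma approximates this factor.

**Lemma 5.** *On a regular cube $Q$ of side $r$, the function $F$ is tracked by a maximum or a minimum $\tilde F$ of polynomials $sx_1+p_s(x')$, with $s\ne0$ and $\deg p_s\le n$. Moreover, $Q$ is divided by level sets of $\bar J$ into $O(r/\mu)$ slabs. On each slab at most seven of these polynomials attain the extremum, and each grid cube meets $O(1)$ slabs.*

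The third lemma adds the volume preserving factor and prescribes the boundary values.

**Lemma 6.** *There is $k=k(d,m)$ with the following property. On a regular cube $Q$ of side $r$, the target $f$ is tracked by a continuous map that equals $If$ on $\partial Q$. This map has $O((r/\mu)^{d-1})$ cells of complexity $k$, and its pieces are automorphisms of degree at most $k$.*

Joining the cubes gives the upper bound.

**Proposition 3.** *There is $k=k(d,m)$ such that, for small $\lambda$, the target $f$ is tracked by a reversible spline of type $(N,k)$ with $N=O(\mu^{1-d-(d+2)/m})$.*

The last proposition is independent of the construction.

**Proposition 4.** *If $J$ is nonconstant, then $\inf_NN^2\sigma_{N,k}(f)>0$ for every $k$.*

### 4.2 Proofs of Lemmas and Propositions

*Proof of Lemma 4.* Start with the $\lambda^{-d}$ cubes of side $\lambda$. Divide each irregular cube into $2^d$ equal cubes, and repeat, stopping at side $\mu$.

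Within one starting cube, every point of an irregular cube of side $r$ violates (3). By Claim 1 in the appendix, such points have total measure $O(r/\lambda)$. There are therefore $O(\lambda^{-1}r^{1-d})$ irregular cubes of side $r$ in that starting cube. Every final cube is a starting cube or has an irregular parent, which gives the count. ∎

*Proof of Lemma 5.* Define $\bar F$ like $F$, with $\bar J$ in place of $J$. Then $F-\bar F=O(\mu^5)$ in $C^1(Q)$. Put $R=r/\lambda\le1$. By (3), on the ball of radius $R$ about $a$,
$$\kappa/2\le|\partial_1\bar J|\le3\kappa/2,\qquad|\nabla\bar J|\le2d\kappa.\tag{4}$$
If $\kappa<\mu^2$, take $\tilde F=a_1+\bar J(a)(x_1-a_1)$ and a single slab. Assume from now on that $\kappa\ge\mu^2$. We treat the case $\partial_1\bar J>0$. The other case is the same with a minimum in place of a maximum.

The polynomial
$$z\mapsto\frac{\bar J(a+Rz)-\bar J(a)}{\kappa R}$$
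has bounded coefficients by (4), and its $z_1$-derivative is at least $1/2$ on the unit ball. The implicit function theorem therefore gives $c=c(d)>0$ with the following property. For $|s-\bar J(a)|\le c\kappa R$ and $|x'-a'|\le cR$, the equation $\bar J(b,x')=s$ has a solution $b=b_s(x')$ with $(b,x')$ in the ball of (4). The derivatives of $b_s$ of order $j\ge1$ are $O(R^{1-j})$.

The tangent of slope $s$ to $\bar F(\cdot,x')$ is
$$T_s(x)=\bar F(b_s(x'),x')+s\,(x_1-b_s(x'))=:sx_1+w_s(x').$$
By the chain rule, the derivatives of $w_s$ of order $n+1$ are $O(R^{-n})$. Let $p_s$ be its Taylor polynomial of degree $n$ at $a'$. Then
$$w_s-p_s=O((r/R)^n)=O(\mu^5)\quad\text{in }C^1(Q).\tag{5}$$

Let $s$ range over the integer multiples of $\kappa\mu$ within distance $\kappa\mu$ of $\bar J(Q)$. For small $\lambda$ these values are nonzero and lie in the range where $b_s$ is defined. Set
$$\tilde F(x)=\max_s\big(sx_1+p_s(x')\big).$$
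From (4) and Taylor's theorem in $x_1$,
$$\tfrac\kappa4(x_1-b_s)^2\le\bar F-T_s\le\tfrac{3\kappa}4(x_1-b_s)^2,\qquad \tfrac\kappa2|x_1-b_s|\le|\bar J-s|\le\tfrac{3\kappa}2|x_1-b_s|.$$
For the value of $s$ nearest to $\bar J(x)$, these give $\bar F(x)-T_s(x)\le3\kappa\mu^2/4$. Since $\kappa\mu^2\ge\mu^4$, the error in (5) is at most $\kappa\mu^2/8$ for small $\mu$. Any $s$ that attains the maximum at $x$ therefore satisfies
$$0\le\bar F(x)-T_s(x)\le\kappa\mu^2,\qquad|x_1-b_s(x')|\le2\mu,\qquad|\bar J(x)-s|\le3\kappa\mu.\tag{6}$$
We also have $\nabla T_s(x)=\nabla\bar F(b_s(x'),x')$. Together with (5) and (6), this shows that $\tilde F$ tracks $F$.

Take as slabs the sets $\{j\kappa\mu\le\bar J<(j+1)\kappa\mu\}$, for integers $j$. The stated counts follow from (4) and (6). ∎

*Proof of Lemma 6.* The map $f\circ S_0^{-1}$ is defined on a ball of fixed radius about $a$. It has Jacobian determinant one and uniformly bounded derivatives of each order. By Claim 2 in the appendix, there are an affine automorphism $\alpha$ and shears $S_1,\dots,S_M$ such that
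$$f-\alpha\circ S_M\circ\dots\circ S_1\circ S_0=O(\lambda^n)=O(\mu^5)\quad\text{in }C^1(Q).\tag{7}$$
Here $M=M(d,n)$, the degrees are at most $n$, and the coefficients are bounded.

Write $S_i(y)=y+u_i(y)v_i$, where $u_0=F-x_1$ and $v_0=e_1$. Put $\tilde u_0=\tilde F-x_1$, and $\tilde u_i=u_i$ for $i\ge1$. Let $Y_0$ be the identity and $Y_i=S_{i-1}\circ\dots\circ S_0$. These maps are $L$-bi-Lipschitz on $Q$, with $L=O(1)$. Choose $K=O(1)$ such that $|\tilde u_i-Iu_i|<K\mu^2$ holds on $Q$ for $i=0$, and within distance one of $Y_i(Q)$ for $i\ge1$.

*Cutting off the factors.* Put $A=L+1+\sqrt d$. Let $c_i$ be the PL function that equals $0$ at the grid vertices within distance $A\mu$ of $Y_i(\partial Q)$, and $K\mu^2$ at all other grid vertices. Writing $\operatorname{med}$ for the median of three numbers, define
$$\hat S_i(y)=y+\operatorname{med}\big(Iu_i-c_i,\ \tilde u_i,\ Iu_i+c_i\big)(y)\;v_i,\qquad H=\alpha\circ\hat S_M\circ\dots\circ\hat S_0.$$
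In case of a tie we use an affine entry as the piece.

Since $c_i=O(\mu^2)$ and $\nabla c_i=O(\mu)$, all three entries track $u_i$. So $\hat S_i$ tracks $S_i$, and $H$ tracks $f$ by (7). Each piece of $\hat S_i$ is a shear, a map $(sx_1+p_s(x'),x')$ with $s\ne0$, or an affine map whose derivative is within $O(\mu)$ of a value of $DS_i$. For small $\mu$ all of these are automorphisms. Hence so are the pieces of $H$.

In the evaluation of $H(x)$, the input to $\hat S_i$ is $Y_i(x)+O(\mu^2)$, and so lies within $\mu$ of $Y_i(x)$. Fix an integer $W>L(A+1+\sqrt d)$. We obtain two conclusions.

- If $\operatorname{dist}(x,\partial Q)\le\mu$, then every $c_i$ vanishes at its input. The piece of $H$ at $x$ is then affine.
- If $\operatorname{dist}(x,\partial Q)\ge W\mu$, then every $c_i$ equals $K\mu^2$ at its input, so that
$$H(x)=\alpha\circ S_M\circ\dots\circ S_1(\tilde F(x),x').\tag{8}$$

*Matching the boundary values.* Choose $K'=O(1)$ with $|H-If|<K'\mu^2$ on $Q$. Let $c$ be the PL function that equals $0$ at the grid vertices on $\partial Q$ and $K'\mu^2$ at the other vertices of $Q$. Define $h$ coordinate by coordinate:
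$$h_j=\operatorname{med}\big(If_j-c,\ H_j,\ If_j+c\big).$$
Then $h$ tracks $f$ and equals $If$ on $\partial Q$. At distance at least $\mu$ from $\partial Q$ it equals $H$. At smaller distances its pieces are affine, with derivative $Df+O(\mu)$, and so they too are automorphisms.

*Counting cells.* On the inner cube $\{\operatorname{dist}(x,\partial Q)\ge W\mu\}$, which may be empty, formula (8) and Lemma 5 give $O(r/\mu)$ cells.

The rest of $Q$ is covered by $O((r/\mu)^{d-1})$ grid cubes. For a point in one of them, record its slab and the active value of $s$. At each stage, including the last, also record the grid simplex whose relative interior contains the input, and the entries selected by the medians. Resolve any remaining ties in a fixed order.

Given the earlier choices, each input is a polynomial in $x$ of degree at most $n^{M+1}$. Each record thus defines a cell whose complexity is bounded in terms of $d$ and $n$ alone. The inputs arising from one grid cube at any stage form a set of diameter $O(\mu)$, so only $O(1)$ records occur in that cube. Since $d\ge2$, the total number of cells is $O((r/\mu)^{d-1})$. ∎

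*Proof of Proposition 3.* In the partition of Lemma 4, put $h=If$ on the cubes of side $\mu$, and apply Lemma 6 to the others. These maps agree on common faces, so $h$ is continuous and tracks $f$. Assign the common faces by using half-open cubes. Summing over the dyadic values of $r$, the number of cells is
$$O\Big(\sum_r\lambda^{-d-1}r^{1-d}(r/\mu)^{d-1}\Big)=O\big(\lambda^{-d-1}\mu^{1-d}\log(1/\mu)\big)=O\big(\mu^{1-d-(d+2)/m}\big).$$

The cells divide any segment in $D$ into finitely many points and intervals. On each interval the derivative of $h-f$ is $O(\mu)$. Hence $h-f$ has Lipschitz constant $O(\mu)$. Since $f$ is bi-Lipschitz, $h$ is injective for small $\mu$. ∎

*Proof of Proposition 4.* Here constants depend on $f$, $d$ and $k$. Choose a closed cube $U\subset\operatorname{int}D$ on which $\nabla J$ does not vanish. Let $h$ have type $(N,k)$ and error $\epsilon$. Its cells are described by at most $kN$ nonzero polynomials.

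Suppose that one of them, $p$, has a zero within distance $t$ of $x\in D$. Then either $p(x)=0$, or $x$ belongs to the set $X(p,t)$ of Claim 1. The points $x$ for which this happens have total measure $O(Nt)$. So for $t=c/N$, with $c$ small, some ball $B(x,t)\subset D$ with $x\in U$ contains no zero of any of these polynomials. On this ball $h$ equals a single automorphism $\Phi$.

There $\Phi$ differs from the quadratic Taylor polynomial of $f$ by $O(\epsilon+t^3)$. By rescaling and equivalence of norms, the first and second derivatives of $\Phi$ and $f$ at $x$ differ by $O(\epsilon/t^2+t)$.

The gradient of the Jacobian determinant is a polynomial in these derivatives. It is zero for $\Phi$, and it is bounded away from zero on $U$ for $f$. Thus $\epsilon/t^2+t\ge c_1$ for some $c_1>0$ independent of $c$. Taking $c\le c_1/2$ gives $\epsilon\ge c_1c^2/(2N^2)$. ∎

## 5 Examples

Seams do occur. Let $\varphi(t)=\max(t-\tfrac12,0)^2$. The map $(x_1+\varphi(x_2),x_2)$ is a reversible spline on a triangulation, with one seam along $x_2=\frac12$. Following it by $(y_1,y_2+\varphi(y_1))$ gives a reversible spline with four cells, separated by the line $x_2=\frac12$ and the curve $x_1+\varphi(x_2)=\frac12$. The coset changes across both, and they cross. Lemma 2 shows that this cannot happen with straight edges.

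Theorem 2 needs some hypothesis on the target. For $f(x)=(x_1+x_1^2,x_2)$, interpolation on equal vertical strips gives $\tau_{N,1}(f)=O(N^{-2})$. This target also attains the lower bound of Theorem 3(ii).

The invertible test function of [10] is $f=(\tanh\frac58u,\ \tanh\frac58v)$, where
$$u=2x_1-4x_2^4+3x_2^2-1,\qquad v=2x_1^2-x_1^4+2x_2-1.$$
Its Jacobian determinant is
$$J=\tfrac{25}{64}\operatorname{sech}^2(\tfrac58u)\,\operatorname{sech}^2(\tfrac58v)\,\big[4-(6x_2-16x_2^3)(4x_1-4x_1^3)\big].$$
On $D$ we have $6x_2-16x_2^3\le\sqrt2$ and $0\le4x_1-4x_1^3<2$, so $J>0$. Also $J(0,\frac12)>J(0,0)$. By Theorem 3, the supremum of the exponents attainable for this function on curved cells is exactly $2$.

## 6 Conclusion

For generic smooth maps on planar triangulations, the choice of PL maps in [10] loses nothing in convergence rate among bounded-degree splines with piecewise polynomial inverses. Curved cells and higher degree together raise the exponent from $1$ to any value below $2$, and they keep the inverse exact. A nonconstant Jacobian determinant prevents any gain beyond $2$.

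Several questions remain. For $d\ge3$ and nonconstant $J$, we have only placed the best exponent on curved cells between $2/(d-1)$ and $2$, and we have no analogue of Theorem 1. In the plane, we do not know whether one fixed degree attains $N^{-2}$ for all targets, or whether all area preserving targets admit faster rates. Finally, the degrees and constants in our construction are large, and it uses derivatives of the target. It does not yet give a method for fitting data.

## A Properties of Polynomials and Jets

### A.1 Relative variation of a polynomial

The following elementary estimate is used in both halves of Theorem 3.

**Claim 1.** *Let $V$ be a polynomial map on $\mathbb R^d$ of degree at most $n$, with at most $d$ components, and let $R>0$. Let $X(V,R)$ be the set of $x\in D$ such that $|V(y)-V(x)|>|V(x)|/(2d)$ for some $y$ with $|y-x|\le R$. Then $X(V,R)$ has measure at most $C(d,n)R$.*

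*Proof.* Fix $0<\theta<1$. Let $Y$ be the set of $x\in D$ at which $R|\partial_iW|>\theta|W|$ for some $i$ and some partial derivative $W$, of order zero or more, of a component of $V$.

Consider a line parallel to the $i$th axis. If $W$ is constant on it, the inequality never holds there. Otherwise $W'/W=\sum_j(t-z_j)^{-1}$ on the line, and the inequality holds only within distance $nR/\theta$ of one of the at most $n$ complex roots $z_j$. By Fubini's theorem, $Y$ has measure at most $C(d,n)R/\theta$.

For $x\in D\setminus Y$, induction gives $R^{|\omega|}|\partial^\omega V_j(x)|\le\theta|V_j(x)|$ for every nonzero multi-index $\omega$. Taylor's formula then gives $|V(y)-V(x)|\le C(d,n)\theta|V(x)|$ for $|y-x|\le R$. For small $\theta=\theta(d,n)$, it follows that $X(V,R)\subset Y$. ∎

### A.2 Jets of volume preserving maps

The next claim is the result of Anick [2] and Andersén [1] mentioned in the introduction. We include a proof because we need uniform bounds.

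**Claim 2.** *There is $M=M(d,n)$ with the following property. If $\psi$ is smooth near $a$ and $\det D\psi\equiv1$, then its $n$-jet at $a$ is that of a map $\alpha\circ S_M\circ\dots\circ S_1$. Here $\alpha$ is an affine automorphism and the $S_i$ are shears of degree at most $n$. The coefficients stay bounded when $a$ and the jet stay bounded.*

*Proof.* We first show that the homogeneous divergence-free polynomial fields of a given degree are spanned by shear fields, that is, by fields $uv$ with $\partial_vu=0$. Given such a field $V$, choose homogeneous $H_i$ with $\partial_1H_i=V_i$ for $i\ge2$. Subtracting the fields $(\partial_1H_i)e_i-(\partial_iH_i)e_1$ from $V$ leaves a divergence-free field parallel to $e_1$, which is a shear field.

Each $H_i$ is a linear combination of terms $(y_1+cy_i)^lq$, where $q$ is a monomial in the other variables. Such a term contributes the shear field $l(y_1+cy_i)^{l-1}q\,(e_i-ce_1)$. We may therefore fix a basis of shear fields in each degree $2,\dots,n$.

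Translate $a$ to the origin, and write $\psi=\alpha\circ\psi_2$ with $\psi_2(y)=y+O(|y|^2)$. Suppose that $\psi_j(y)=y+V(y)+O(|y|^{j+1})$, with $V$ homogeneous of degree $j\ge2$. The identity $\det D\psi_j=1$ gives $\operatorname{div}V=0$. Expand $V$ in the fixed basis, and let $\Sigma_j$ be the composition of the corresponding shears. Then $\Sigma_j(y)=y+V(y)+O(|y|^{j+1})$. So $\psi_{j+1}=\psi_j\circ\Sigma_j^{-1}$ preserves volume and equals $y+O(|y|^{j+1})$.

It follows that $\psi$ has the $n$-jet of $\alpha\circ\Sigma_n\circ\dots\circ\Sigma_2$. Since the linear part of $\alpha$ has determinant one, all the coefficients are polynomial functions of $a$ and the jet. ∎

### A.3 Generic targets

**Claim 3.** *The transcendental targets form a dense $G_\delta$ subset of the planar targets, in the $C^\infty$ topology.*

*Proof.* For each integer $l\ge1$, consider the targets that satisfy (1) with $\gamma$ and $\rho$ of degree at most $l$, with $\operatorname{diam}\gamma([0,1])\ge1/l$, and with $\rho$ of coefficient norm one. By compactness of the coefficients, they form a relatively closed set. The transcendental targets are the complement of the union of these sets. It remains to prove density.

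Extend a target $f$ to an embedding of a slightly larger square, with image $U$. Let $b_1,\dots,b_{12}$ be a basis of the polynomial maps $\mathbb R^2\to\mathbb R^2$ of degree at most two. Put
$$g(y)=g_0(y)+\theta\sum_{j=1}^{12}b_j(y)\exp(\theta|y|^{2j}),$$
where $g_0$ is a polynomial map close to $f^{-1}$ on $U$ and $\theta>0$ is small. We can make $g$ as close to $f^{-1}$ as we wish in any $C^r$ norm. Then $f_1=(g|_U)^{-1}|_D$ is a target close to $f$, and
$$G_{f_1}(y)(\eta)=-Dg(y)^{-1}D^2g(y)(\eta,\eta).\tag{9}$$

The 2-jet of $b_j\exp(\theta|y|^{2j})$ at $y$ is $\exp(\theta|y|^{2j})\,c_j(y)$, where $c_j$ is polynomial in $y$. As $\theta\to0$, the vector $c_j(y)$ tends to the 2-jet of $b_j$, uniformly on $U$. So for small $\theta$ the $c_j(y)$ form a basis of the space of 2-jets at every $y\in U$.

Suppose that $f_1$ satisfies (1). Put $E_j(t)=\exp(\theta|\gamma(t)|^{2j})$. The 2-jet of $g$ at $\gamma(t)$ is the 2-jet of $g_0$ plus $\theta\sum_jE_j(t)c_j(\gamma(t))$. Substitute this into (9) and (1), treat the $E_j$ as indeterminates, and multiply by a power of $\det Dg$. The result is a polynomial $\Lambda(t,E_1,\dots,E_{12})$.

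This polynomial is nonzero. Indeed, $\rho(t,\cdot)\ne0$ for some $t\in[0,1]$, and at that $t$ the indeterminates produce every 2-jet.

On the other hand, $\Lambda(t,E_1(t),\dots,E_{12}(t))$ vanishes on $[0,1]$, and hence on $\mathbb R$ by analyticity. Since $\gamma$ is a nonconstant polynomial map, each of $t,E_1(t),\dots,E_{12}(t)$ outgrows every power of its predecessors as $t\to\infty$. One monomial of $\Lambda$ therefore dominates all the others, which is a contradiction. ∎
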